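# Learning Networked Exponential Families Without the Partition Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network Lasso for a networked exponential family needs the gradient of the log-partition function, which can be NP-hard to compute. We study what can be learnt in polynomial time without it. Each of the $N$ nodes of a connected graph gives one sample from a common $d$-parameter family whose Fisher information is bounded above and below. The weights change across at most $s\ge1$ edges.

We give a polynomial-time method that uses neither the partition function nor the base measure. It learns the likelihood ratios between nodes with total squared Hellinger error $O(ds\log^2N)$. For the weights, up to a common shift and in truncated squared loss, the bound grows by a factor $\gamma^{-1-o(1)}$. Here $\gamma$ is a spectral gap that measures the overlap of the local distributions.

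Unless NP = RP, this factor is essentially unavoidable for polynomial-time methods that work from sufficient statistics, even if they are given the family. On a chain, with Fisher information between $I$ and $3I$, $s\gtrsim\log N$ and $\gamma\lesssim1/\log^2N$, their best worst-case error is $\min\{N,ds/\gamma\}$ up to a factor $N^{o(1)}$. With a known family and unlimited computation, the error is $O(ds\log N)$.

## 1 Introduction

A networked exponential family attaches one member of an exponential family to each node of a graph. A node typically supplies a single sample, so its weights can only be learnt with help from other nodes. Jung [1] introduced the model and proposed to fit it by network Lasso (nLasso) [2], solved with a primal-dual method.

Each iteration of that method needs the gradient of the log-partition function. As noted in [1, Sec. 6.3], this gradient has a closed form only in special cases. It can be NP-hard to approximate even when the Fisher information is well conditioned (Sec. 3.4). This leaves a basic question open: how accurately can a general networked exponential family be learnt in polynomial time?

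The answer involves two networks. The given graph tells us which nodes are likely to share their weights. A second, unobserved network records how much the distributions of different nodes overlap. Its spectral gap plays no role if the mean map of the family can be inverted. Without that ability, the inverse gap multiplies the worst-case error.

Efficient methods with sharp guarantees are known for denoising piecewise constant means on graphs [3], [4]. They do not address the passage from means to weights. Estimating exponential tilts by logistic regression is classical when the groups of samples are known [5], [6]; see [11] for a recent nonparametric extension. The role of overlap is familiar from free-energy estimation [7]. Intermediate distributions are known to help in estimating density ratios and normalizing constants [9], [10].

The closest method to ours is time-contrastive learning [8], which cuts a time series into prescribed segments and trains a classifier to recognize them. Our last step is a classifier of this kind. We learn the groups from the same samples, bound the error at finite sample size, and prove lower bounds.

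The closest hardness results are those of Montanari [12] and of Bresler, Gamarnik and Shah [13]. They show that estimating a single exponential family from its sufficient statistics can be intractable. We quantify how much of this obstacle is removed by heterogeneous networked data. Like theirs, our hardness result does not cover methods that use more than the sufficient statistics, such as score matching [14].

**Contribution.** For a family that is common to all nodes and has Fisher information bounded above and below, we prove the following.

- Any denoiser of the sufficient statistics can be turned, in polynomial time, into an estimator of the likelihood ratios between nodes (Theorem 1).
- Accurate likelihood ratios force accurate weights, up to a common shift. The loss is a dimension-free factor $\gamma^{-1-o(1)}$ (Theorem 2).
- With an unknown base measure, the resulting rate is optimal up to $N^{o(1)}$ on chains, and for fixed $d$ on bounded-degree trees. This holds for $s\gtrsim\log N$ and $\gamma\lesssim1/\log^2N$ (Theorem 4).
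- Unless NP = RP, the same lower bounds hold for polynomial-time methods that know the family and work from sufficient statistics (Theorem 5).

**Outline.** Sec. 2 defines the model and the overlap gap, and Sec. 3 gives examples. Sec. 4 describes the method and Sec. 5 bounds its error. Sec. 6 contains the lower bounds. The proofs are in Sec. 8.

**Notation.** We write $\ell=\log(eN)$ and $a\wedge b=\min\{a,b\}$. For a graph signal $v=(v_1,\dots,v_N)$ we put $\|v\|^2=\sum_i\|v_i\|^2$. The standard Gaussian density is $\phi$. Positive constants $c,C$ may change from line to line and depend only on the numbers $L,U$ of Assumption 1.

## 2 Networked Exponential Families

Let $\mathcal G$ be a connected graph with $N\ge2$ nodes. Node $i$ carries an attribute $z_i$. The attributes are independent, with densities

$$p_i(z)=b(z)\exp\big(w_i^Tt(z)-\Phi(w_i)\big),\qquad w_i\in\mathbb R^d. \tag{1}$$

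In contrast to [1], the base measure $b$ and the statistic $t$ are the same at all nodes, and every node is observed. We write $t_i=t(z_i)$ and $\mu_i=\mathrm E\,t_i=\nabla\Phi(w_i)$.

**Assumption 1.** There are $0<L\le U$ with $LI\preceq\nabla^2\Phi\preceq UI$ on $\mathbb R^d$.

Apart from normalization, this is Assumption 2 of [1]. We do not need the compatibility condition of [1].

Let $s(v)$ be the number of edges across which a signal $v$ changes, and let $K(v)$ be its number of distinct values. We number the nodes in depth-first order along a spanning tree. Let $m(v)$ be the number of constant runs of $v$ in this order. The traversal uses each tree edge twice, so, as in [4],

$$K(v)\le m(v)\le2s(v)+1. \tag{2}$$

**Likelihood ratios.** Put $p_+=\sum_jp_j$ and $q_i^*=p_i/p_+$. For nonnegative functions $q=(q_1,\dots,q_N)$ that sum to one, define

$$D(q)=\sum_i\int\big(\sqrt{q_i}-\sqrt{q_i^*}\big)^2p_+ .$$

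This is the total squared Hellinger distance between the local densities $p_i$ and the reweighted pooled densities $q_ip_+$. We use *softmax rules*

$$q_i(z)=\frac{\exp(v_i^Tt(z)+a_i)}{\sum_j\exp(v_j^Tt(z)+a_j)}, \tag{3}$$

with slopes $v_i$ and intercepts $a_i$. The true rule $q^*$ is of this form.

**Weights.** A common shift of all weights can be absorbed into $b$. We therefore use the loss

$$\operatorname{err}(\hat w,w)=\min_{u\in\mathbb R^d}\sum_i\big(\|\hat w_i-w_i-u\|^2\wedge1\big).$$

If the weights of $n_0$ nodes are known, aligning $\hat w$ at a random one of them fixes the shift. In expectation this costs a factor of at most $2+2N/n_0$.

**The overlap gap.** The overlap of two nodes is $o_{ij}=\int p_i\wedge p_j$. Assumption 1 gives

$$\tfrac12e^{-U\|w_i-w_j\|^2/2}\le o_{ij}\le e^{-L\|w_i-w_j\|^2/8}. \tag{4}$$

The lower bound is $o_{ij}\ge\frac12e^{-\mathrm{KL}(p_i\|p_j)}$ [21, Ch. 2]. The upper bound follows from $o_{ij}\le\int\sqrt{p_ip_j}$.

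Call a symmetric nonnegative matrix $\omega$ with row sums at most one a *comparison scheme*. The *overlap gap* $\gamma(w)$ is the largest $\gamma$ for which some scheme satisfies

$$\frac12\sum_{i,j}\omega_{ij}o_{ij}(x_i-x_j)^2\ge\gamma\sum_i(x_i-\bar x)^2\qquad\text{for all }x\in\mathbb R^N, \tag{5}$$

where $\bar x$ is the average of $x$. Optimizing the scheme is analogous to finding a fastest mixing chain [15]. Always $0<\gamma(w)\le2$. The gap enters only the analysis, and the method does not need to know it.

## 3 Some Examples

### 3.1 Bounded Heterogeneity

Suppose all weights lie within distance $r$ of each other. The scheme $\omega_{ij}=1/N$ and (4) give $\gamma(w)\ge\frac12e^{-Ur^2/2}$.

### 3.2 Two Distant Clusters

Take two clusters of size $N/2$ with overlap $o$. The uniform scheme gives $\gamma(w)\ge o$. Testing (5) on a cluster indicator gives $\gamma(w)\le2o$. For standard Gaussians with means at distance $r$, the gap is of order $e^{-r^2/8}/(1+r)$.

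### 3.3 Gradual Change

Take $K$ clusters of size $n$ along a chain, with consecutive weights at distance at most one. Put $\omega_{ij}=1/(3n)$ within clusters and between consecutive clusters. The Poincaré inequality of a path gives $\gamma(w)\ge c/K^2$. The gap is thus polynomially small, although the first and last cluster may have overlap $e^{-cK^2}$.

### 3.4 Succinct Mixtures

Let a Boolean circuit map a bit string $x$ to a rational number $\beta(x)\ge0$ and a rational vector $v(x)\in\mathbb R^d$ with $\|v(x)\|^2\le2$. Assume $\beta\not\equiv0$. Put $z=(y,x)$, $t(z)=y$ and $b(z)=\beta(x)\phi(y-v(x))$. Then $b$ is easy to evaluate, and

$$\Phi(w)=\tfrac12\|w\|^2+\log\sum_x\beta(x)e^{w^Tv(x)}. \tag{6}$$

Under the weight $w$, the string $x$ has probability proportional to $\beta(x)e^{w^Tv(x)}$, and $y\mid x\sim\mathcal N(w+v(x),I)$. Since $\nabla^2\Phi=I+\operatorname{Cov}v(x)$, Assumption 1 holds with $L=1$ and $U=3$.

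For $d=1$, take one string with $v=0$ and one string with $v=1$ for each satisfying assignment of a formula, all with $\beta=1$. Then $\Phi'(0)=0$ if the formula is unsatisfiable, and $\Phi'(0)\ge1/2$ otherwise. So the gradient needed in [1] is NP-hard to approximate.

## 4 A Contrastive Method

A *labeling* $g$ maps the nodes onto $\{1,\dots,K(g)\}$. Let $\mathcal Q_g$ be the set of rules (3) in which $(v_i,a_i)$ depends only on $g(i)$. Put $\tau=C_0(d+\ell)$. Here $C_0$, and $C_1$ below, are sufficiently large constants.

**Algorithm 1.** *Input:* the graph, the statistics $t_1,\dots,t_N$, and $L,U$.

1. *Denoise.* Compute any estimate $\hat\mu$ of $\mu$.
2. *Group.* For each $K\le N$, compute centres $c_1,\dots,c_K$ by a constant-factor approximation to $K$-means on $\hat\mu_1,\dots,\hat\mu_N$. Choose $K$ and an assignment $\hat g$ that minimize
$$\sum_i\|\hat\mu_i-c_{g(i)}\|^2+\big(dK+m(g)\big)\ell^2 .$$
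Discard unused labels.
3. *Contrast.* Maximize $\sum_i\log q_i(z_i)$, to additive accuracy one, over the rules in $\mathcal Q_{\hat g}$ whose parameter entries have modulus at most $C_1(\tau+\max_i\|t_i\|^2)$.

*Output:* the rule $\hat q$ and its slopes $\hat w$.

Step 1 can be nLasso with the squared loss. For our explicit rates we use

$$\hat\mu\in\arg\min_\nu\ \sum_i\|t_i-\nu_i\|^2+4\tau\,m(\nu). \tag{7}$$

With this choice the algorithm runs in polynomial time. Problem (7) and the assignment in Step 2 are dynamic programs along the node order. Constant-factor $K$-means takes polynomial time in any dimension [16]. Step 3 is a multinomial logistic regression over a box, which is a convex problem.

## 5 Analysis of the Estimation Error

The first result needs no overlap. The denoiser may depend on the data in any way.

**Theorem 1.** *Under Assumption 1, with probability at least $1-N^{-2}$,*

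$$D(\hat q)\le C\|\hat\mu-\mu\|^2+C\min_v\Big\{\|w-v\|^2+\big(dK(v)+m(v)\big)\ell^2\Big\}.$$

The second result is deterministic.

**Theorem 2.** *Let Assumption 1 hold and let $0<\gamma\le\gamma(w)$. Every softmax rule $q$ with slopes $v$ satisfies*

$$\operatorname{err}(v,w)\le\kappa(\gamma)\,D(q),\qquad\text{where }\ \kappa(\gamma)=\gamma^{-1}\exp\big(C\sqrt{\log(4/\gamma)}\big).$$

The power of $\gamma$ cannot be improved for any family. In Sec. 3.2, let the two weights be at distance at least one, and double all parameters of $q^*$. This moves the two cluster probabilities by at most the smaller of them. Hence $D(q)\le No\le N\gamma(w)$, while $\operatorname{err}(2w,w)\ge N/8$.

**Corollary 3.** *Let Assumption 1 hold, let $s\ge\max\{1,s(w)\}$ and let $0<\gamma\le\gamma(w)$. Algorithm 1 with the denoiser (7) satisfies*

$$\mathrm E\,D(\hat q)\le C\,ds\,\ell^2,\qquad \mathrm E\operatorname{err}(\hat w,w)\le C\kappa(\gamma)\,ds\,\ell^2 .$$

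*If $\sum_{\{i,j\}}\|w_i-w_j\|\le V$, with the sum over edges, then $ds\,\ell^2$ may be replaced by $d\ell^2+N^{1/3}(dV\ell^2)^{2/3}$.*

For comparison, a learner who can invert $\nabla\Phi$ may apply the inverse to (7). This gives expected error at most $Cs(d+\ell)$, whatever the gap (Sec. 8.4).

With bounded heterogeneity, Algorithm 1 comes within logarithmic factors of that benchmark. With gradual change, its error per node is at most $dK^{3+o(1)}\ell^2/N$. Polynomially many nodes therefore suffice to compare distributions whose direct overlap is exponentially small.

The proofs of these three results use the lower bound in Assumption 1 only on the convex hull of the true weights. They therefore also cover minimal families with bounded statistics, such as Ising models, with constants that depend on $L$ and $U$.

## 6 Limits of Polynomial-Time Methods

Fix the graph and $d$. Let $\mathcal F(s,\gamma)$ consist of all pairs of a family and weights $w$ such that Assumption 1 holds with $L=1$ and $U=3$, $s(w)\le s$, and $\gamma(w)\ge\gamma$. We first treat estimators that do not know the base measure.

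**Theorem 4.** *There are universal constants $c,C>0$ such that the following holds. Let $\mathcal G$ have maximum degree $\Delta$, and let $N\ge C$, $s\ge C\Delta\ell$ and $0<\gamma\le c/\ell^2$. Define $R$ in either of two ways.*

*(a) If some set of $n$ nodes has at most $s/2$ boundary edges, where $1\le n\le\min\{N/2,\ cs/(\Delta\gamma\ell^2)\}$, let $R=n/50$.*

*(b) If $\mathcal G$ is a chain, let $R=c\min\{N,\ ds/(\gamma\ell^3)\}$.*

*Then $\mathcal F(s,\gamma)$ has a finite subset on which every estimator based on $t_1,\dots,t_N$ has maximal risk $\mathrm E\operatorname{err}(\hat w,w)\ge R$. The families in this subset are finite mixtures of the form (6), and the weights are rational.*

Part (a) uses only two base measures. Its mechanism is that variation of the weights between individual nodes can imitate a different base measure exactly.

Now suppose the learner is told the family. Consider randomized algorithms that receive $t_1,\dots,t_N$ and the circuit of a succinct mixture, and run in time polynomial in the size of their input. They may read polynomially many digits of the data.

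**Theorem 5.** *Assume NP ≠ RP. Fix $\mathcal G,d,s,\gamma$ and $R$ as in Theorem 4. For every such algorithm, there are a succinct mixture and weights, forming a pair in $\mathcal F(s,\gamma)$, on which $\mathrm E\operatorname{err}(\hat w,w)>R/2$.*

The hard circuits may be large compared with $N$. If the string $x$ in Sec. 3.4 is latent, as in the partially observed models of [1, Sec. 6.4], then the sufficient statistics are all the data there is.

On a chain, in the range of Theorem 4 and assuming NP ≠ RP, the best worst-case risk $R_{\rm poly}$ of these algorithms therefore satisfies

$$c\min\Big\{N,\frac{ds}{\gamma\ell^3}\Big\}\le R_{\rm poly}\le\min\big\{N,\ C\kappa(\gamma)\,ds\,\ell^2\big\}. \tag{8}$$

Both sides equal $\min\{N,ds/\gamma\}$ up to a factor $N^{o(1)}$. Up to such factors, efficient learning of the weights needs $\gamma N$ to exceed $ds$. Unlimited computation only needs $N$ to exceed $ds$.

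For fixed $d$, part (a) gives the same conclusion on two further classes. In a bounded-degree tree, deleting one edge cuts off a set of any prescribed size up to $N/2$, within a constant factor. In a square grid, a corner square does the same job when $s\ge1/\gamma$.

## 7 Conclusion

Under bounds on the Fisher information, the likelihood ratios of a networked exponential family can be learnt efficiently without its partition function. The weights cost a further factor, essentially the inverse overlap gap. On chains, and in the range of Theorem 4, no polynomial-time method based on sufficient statistics can avoid this factor unless NP = RP.

We have not determined the optimal rate on every graph. Families that differ between nodes, such as regression with fixed features, are outside our results. So is hardness for methods that read more of the attributes than their sufficient statistics.

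## 8 Proofs

### 8.1 Helper Results

Put $\xi_i=t_i-\mu_i$. Taylor's theorem and Assumption 1 give $\mathrm Ee^{u^T\xi_i}\le e^{U\|u\|^2/2}$. A $1/2$-net of the sphere and a union bound then show that

$$\Big\|\sum_{i\in I}\xi_i\Big\|^2\le\tau|I|\quad\text{for all intervals }I\subseteq\{1,\dots,N\}, \tag{9}$$

except with probability $1/(5N^2)$.

At most $N^{2m-1}$ labelings have $m$ runs. Hence

$$\sum_ge^{-3m(g)\ell}\le\frac1{19N^2}. \tag{10}$$

Let $\Lambda(q)=\sum_i\log\big(q_i^*(z_i)/q_i(z_i)\big)$. The next proof combines the averaged log-likelihood ratio [19] with offset symmetrization [20].

**Lemma 6.** *Except with probability $1/(5N^2)$, all labelings $g$ and all $q\in\mathcal Q_g$ satisfy*

$$D(q)\le16\Lambda(q)+C\big(dK(g)+m(g)\big)\ell^2 .$$

*Proof.* Let $\eta=e^{-4\ell}$, $\lambda=1/(32\ell)$ and $G_i=\{z:q_i^*(z)\ge\eta\}$. Since $\int p_+=N$,

$$\sum_i\mathrm P(z_i\notin G_i)=\sum_i\int_{G_i^c}q_i^*p_+\le N^2\eta .$$

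Define

$$f_i=1_{G_i}\log\frac{q_i+q_i^*}{2q_i^*}\in[-\log2,\,4\ell],\qquad Z(q)=\sum_i(f_i-\lambda f_i^2)(z_i)-\sum_i\int(f_i+\lambda f_i^2)p_i .$$

*Lower bound on $Z$.* For $-\log2<f\le4\ell$ we have

$$\tfrac12\log(2e^f-1)\le f-\lambda f^2 .$$

Indeed, for $f\le1$ the left side equals $f+\frac12\log(1-(1-e^{-f})^2)\le f-f^2/8$. For $f\ge1$ it is at most $(f+\log2)/2\le f-f/8$. So if $z_i\in G_i$ for all $i$, the first sum in $Z(q)$ is at least $-\Lambda(q)/2$.

Let $\psi(f)=e^f-1-f$. On the range of $f_i$ we have $\psi(f)\ge f^2/4$ and $\psi(f)\ge(e^{f/2}-1)^2$. Because $\sum_i(q_i-q_i^*)=0$,

$$-\sum_i\int(f_i+\lambda f_i^2)p_i=\sum_i\int\big(\psi(f_i)-\lambda f_i^2\big)p_i+\frac12\sum_i\int_{G_i^c}(q_i-q_i^*)p_+ .$$

On $G_i$, use $\psi-\lambda f^2\ge\psi/2$ and $|\sqrt{(x+y)/2}-\sqrt y|\ge|\sqrt x-\sqrt y|/4$. On $G_i^c$, use $x-y\ge(\sqrt x-\sqrt y)^2-2y$. The last display is then at least $D(q)/32-N^2\eta$. Except with probability $N^2\eta$, therefore,

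$$Z(q)\ge D(q)/32-\Lambda(q)/2-1\qquad\text{for all }q. \tag{11}$$

*A cover.* Let $z'$ be an independent copy of the data, and put $\delta_i=f_i(z_i)-f_i(z_i')$. Fix $z$, $z'$ and a labeling $g$ with $K$ labels. At each of the $2N$ points, each difference of two exponents in (3) is linear in the $K(d+1)$ parameters.

Record the position of every such difference relative to the multiples of $\epsilon$ of modulus at most $1+\log(1/\epsilon)$, where $\epsilon=e^{-C\ell}$. This involves $H\le e^{C'\ell}$ hyperplanes. They give at most $(2H+1)^{K(d+1)}\le e^{C_2dK\ell}$ sign patterns.

Consider two parameters with the same pattern, and recall that $1/q_i$ is a sum of $N$ exponentiated differences. If one of these differences lies above the whole grid, both values of $q_i$ are at most $\epsilon$. Otherwise the two sums, each at least one, agree up to a factor $e^\epsilon$ and an additive term $N\epsilon$. In both cases the values of $q_i$ differ by $O(N\epsilon)$.

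Now $f_i$ is $\eta^{-1}$-Lipschitz in $q_i$. So for a suitable $\epsilon$, the vectors $\delta$ with $q\in\mathcal Q_g$ have a $1/N$-cover in the maximum norm with at most $e^{C_2dK\ell}$ elements.

*Upper bound on $Z$.* Put $\pi_g=C_2dK(g)\ell+3m(g)\ell$. Apply Jensen's inequality over $z'$, and use $\delta_i^2\le2f_i(z_i)^2+2f_i(z_i')^2$. Exchanging $z_i$ and $z_i'$ introduces independent random signs $\sigma_i$. This gives

$$\mathrm E\sup_{g,\,q\in\mathcal Q_g}e^{\lambda Z(q)-\pi_g}\le\mathrm E\sup_{g,\,q\in\mathcal Q_g}\exp\Big(\sum_i\big(\lambda\sigma_i\delta_i-\tfrac12\lambda^2\delta_i^2\big)-\pi_g\Big).$$

Passing to the cover changes the exponent by at most one. For a fixed $\delta$, the exponential of the sum has mean at most one over the signs. By (10), the right side is at most $e/(19N^2)$. By Markov's inequality, $Z(q)\le\pi_g/\lambda$ for all $g$ and $q$, except with this probability. Combine this with (11). ∎

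**Lemma 7.** *Under Assumption 1, every function $\alpha(z)=u^Tt(z)+a$ and all nodes $i,j$ satisfy*

$$\int(p_i\wedge p_j)(\alpha^2\wedge1)\ge c\,o_{ij}\,e^{-C\|w_i-w_j\|}\,(\|u\|^2\wedge1).$$

*Proof.* For $\theta\in[0,1]$, write $p_i^{1-\theta}p_j^\theta=M_\theta p^{(\theta)}$, where $p^{(\theta)}$ is the member of the family with weight $(1-\theta)w_i+\theta w_j$. Then $M_\theta\ge o_{ij}$.

Let $\rho=\log(p_j/p_i)$. Its mean under $p^{(\theta)}$ is nonpositive at $\theta=0$ and nonnegative at $\theta=1$. Fix a $\theta$ at which the mean is zero. Pointwise,

$$p_i\wedge p_j\ge o_{ij}\,e^{-|\rho|}\,p^{(\theta)}.$$

Under $p^{(\theta)}$ we have $\mathrm E\alpha^2\ge(\mathrm E\alpha)^2+L\|u\|^2$. The centred variable is sub-Gaussian with variance proxy $U\|u\|^2$, so $\mathrm E\alpha^4\le C(\mathrm E\alpha^2)^2$. By the Paley–Zygmund inequality, $\alpha^2\ge L\|u\|^2/2$ with probability at least some constant $c_0>0$.

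The variance of $\rho$ is at most $U\|w_i-w_j\|^2$. By Chebyshev's inequality, $|\rho|\le C\|w_i-w_j\|$ except with probability $c_0/2$. Integrate over the intersection of the two events. ∎

The lower bounds use a partition of the nodes into a *root* group and $k$ *arms*. Each arm is a path of $T$ groups attached to the root. Its first $T-1$ groups, the *bridge*, have $h$ nodes each. Its last group, the *tip*, has $n$ nodes. Put $A=12e^6$.

**Lemma 8.** *Let $U=3$, $4A\gamma T^2\le1$ and $h=\lceil A\gamma Tn\rceil$. Suppose the root has at least $kh$ nodes, and that weights in equal or adjacent groups are within distance two. Then $\gamma(w)\ge\gamma$.*

*Proof.* Note that $h\le n$. Put $\omega_{ij}=1/(3|B|)$ within a group $B$, and $\omega_{ij}=h/(3|B||B'|)$ between adjacent groups $B\sim B'$. All row sums are at most one. By (4), every pair used has overlap at least $6/A$. With $x_B$ denoting group averages, the left side of (5) is at least

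$$\frac2A\Big[\sum_B\sum_{i\in B}(x_i-x_B)^2+h\sum_{B\sim B'}(x_B-x_{B'})^2\Big].$$

Cauchy–Schwarz along each arm gives

$$\sum_i(x_i-x_{\rm root})^2\le\sum_B\sum_{i\in B}(x_i-x_B)^2+T(n+Th)\sum_{B\sim B'}(x_B-x_{B'})^2 .$$

Hence $\gamma(w)\ge A^{-1}\min\{h/(Tn),T^{-2}\}\ge\gamma$. ∎

### 8.2 Proof of Theorem 1

*The grouping step.* Fix a signal $v$ and put $\nu_i=\nabla\Phi(v_i)$. Then $\|\nu-\mu\|\le U\|v-w\|$. The set $\mathcal C$ of centres computed for $K=K(v)$ satisfies

$$\sum_i\operatorname{dist}(\hat\mu_i,\mathcal C)^2\le C\|\hat\mu-\nu\|^2 .$$

Assign node $i$ to the centre nearest to $\nu_i$. This assignment has at most $m(v)$ runs. The centre of node $i$ lies within $2\|\hat\mu_i-\nu_i\|+\operatorname{dist}(\hat\mu_i,\mathcal C)$ of $\hat\mu_i$. Step 2 does at least as well as this assignment, so

$$\sum_i\|\mu_i-c_{\hat g(i)}\|^2+\big(dK(\hat g)+m(\hat g)\big)\ell^2\le C\Big[\|\hat\mu-\mu\|^2+\|w-v\|^2+\big(dK(v)+m(v)\big)\ell^2\Big]. \tag{12}$$

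For any labeling $g$, let $w^g$ be obtained by averaging $w$ over each label class. A sum of squares about a class average is proportional to the sum of squared pairwise distances in the class. Since $\|w_i-w_j\|\le\|\mu_i-\mu_j\|/L$, we get

$$\|w-w^{\hat g}\|^2\le L^{-2}\sum_i\|\mu_i-c_{\hat g(i)}\|^2. \tag{13}$$

*A competitor in Step 3.* Let $p_i^g$ be the density with weight $w_i^g$. Put $p_+^g=\sum_ip_i^g$ and $q_i^g=p_i^g/p_+^g$. Then $q^g\in\mathcal Q_g$, and $\Lambda(q^g)=X_g+Y_g$ with

$$X_g=\sum_i\log\frac{p_i}{p_i^g}(z_i),\qquad Y_g=\sum_i\log\frac{p_+^g}{p_+}(z_i).$$

For a fixed $g$, independence gives

$$\log\mathrm Ee^{X_g}=\sum_i\big[\Phi(2w_i-w_i^g)+\Phi(w_i^g)-2\Phi(w_i)\big]\le U\|w-w^g\|^2 .$$

By the inequality of arithmetic and geometric means,

$$\mathrm Ee^{Y_g}=\prod_i\int p_i\frac{p_+^g}{p_+}\le\Big(\frac1N\int p_+^g\Big)^N=1 .$$

Markov's inequality and (10) now show that, except with probability $2/(19N^2)$,

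$$\Lambda(q^g)\le U\|w-w^g\|^2+6m(g)\ell\qquad\text{for all }g. \tag{14}$$

The rule $q^g$ can be written with slopes $w_i^g-w_1^g$ and intercepts $\Phi(w_1^g)-\Phi(w_i^g)$. The diameter of the convex hull of the weights, and the norm of $\nabla\Phi$ on this hull, are both at most $C\max_i\|\mu_i\|$. So these parameters are at most $C(1+\max_i\|\mu_i\|^2)$ in modulus.

On the event (9), the rule $q^{\hat g}$ is therefore feasible in Step 3, and $\Lambda(\hat q)\le\Lambda(q^{\hat g})+1$. Lemma 6 and (12)–(14) give the claim. The failure probabilities sum to less than $N^{-2}$. ∎

### 8.3 Proof of Theorem 2

Put $u_i=v_i-w_i$. By (1) and (3), we can write $\log(q_i/q_i^*)=\alpha_i-F$. Here $\alpha_i$ is affine in $t$ with slope $u_i$, and the function $F$ does not depend on $i$.

Since $(e^{x/2}-1)^2\ge(x^2\wedge1)/7$, the $i$th term of $D(q)$ satisfies

$$D_i=\int\big(e^{(\alpha_i-F)/2}-1\big)^2p_i\ge\frac17\int\big((\alpha_i-F)^2\wedge1\big)p_i .$$

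Where two densities overlap, the triangle inequality eliminates $F$:

$$\int(p_i\wedge p_j)\big((\alpha_i-\alpha_j)^2\wedge1\big)\le14(D_i+D_j). \tag{15}$$

Take a scheme $\omega$ that satisfies (5). Pairs with $o_{ij}<\gamma/4$ contribute at most $(\gamma/2)\sum_i(x_i-\bar x)^2$ to its left side. Discard them. Then (5) holds with $\gamma/2$ for the remaining pairs. By (4), these pairs have $\|w_i-w_j\|^2\le(8/L)\log(4/\gamma)$. For them, Lemma 7 and (15) give

$$o_{ij}\big(\|u_i-u_j\|^2\wedge1\big)\le e^{C\sqrt{\log(4/\gamma)}}(D_i+D_j).$$

The Gaussian kernel is positive definite. Hence there are vectors $x_i$ with $\|x_i-x_j\|^2=1-e^{-\|u_i-u_j\|^2}$. This quantity lies between $\frac12(\|u_i-u_j\|^2\wedge1)$ and $\|u_i-u_j\|^2\wedge1$.

Apply the reduced form of (5) to each coordinate of these vectors, and use $\sum_{i,j}\omega_{ij}(D_i+D_j)\le2D(q)$. After enlarging $C$, we obtain

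$$\frac1N\sum_{i,j}\big(\|u_i-u_j\|^2\wedge1\big)\le\kappa(\gamma)D(q).$$

The shift $u=u_j$, for the best $j$, proves the theorem. ∎

### 8.4 Proof of Corollary 3

For any signal $\nu$, the difference $\hat\mu-\nu$ is constant on at most $m(\hat\mu)+m(\nu)$ intervals. On the event (9), therefore,

$$2\sum_i\xi_i^T(\hat\mu_i-\nu_i)\le4\tau\big(m(\hat\mu)+m(\nu)\big)+\tfrac14\|\hat\mu-\nu\|^2 .$$

Comparing the objective (7) at $\hat\mu$ and at $\nu$ gives

$$\|\hat\mu-\mu\|^2\le3\|\nu-\mu\|^2+16\tau\,m(\nu). \tag{16}$$

Take $\nu_i=\nabla\Phi(v_i)$. The event in the proof of Theorem 1 includes (9), so on it

$$D(\hat q)\le C\min_v\big\{\|w-v\|^2+d\,m(v)\ell^2\big\}.$$

For the first claim, take $v=w$ and use (2).

For the second, note that the variation of $w$ along the node order is at most $2V$. Start a new run whenever the variation since the start of the current run exceeds $\epsilon$. This gives a signal $v$ with $m(v)\le1+2V/\epsilon$ and $\|w-v\|^2\le N\epsilon^2$. Choose $\epsilon^3=dV\ell^2/N$.

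Theorem 2 transfers these bounds to the weights. Both losses are at most $2N$, so the exceptional event adds at most $2/N$ to the expectations.

Finally, $(\nabla\Phi)^{-1}$ is $1/L$-Lipschitz. So (16) with $\nu=\mu$ proves the benchmark $Cs(d+\ell)$ stated in Sec. 5. ∎

### 8.5 Proof of Theorem 4

In both parts, $T$ is of order $\ell$ and $h$ is as in Lemma 8. For small $c$, we have $4A\gamma T^2\le1$ and

$$Th\le A\gamma T^2n+T\le n/4+T. \tag{17}$$

**Part (a).** We work in the first coordinate and leave the others standard Gaussian with weight zero. Let $T=2\lceil\log(4N)\rceil$. Use a single arm whose tip is the given set. Choose the bridge nodes arbitrarily outside it, and let the remaining nodes form the root.

By (17) and the hypotheses, the root has at least $N/4\ge h$ nodes, and $\Delta Th\le s/2$. Hence every signal that is constant on the root and on the tip changes across at most $s$ edges.

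Give the root the weight $-T/2$, and give the $j$th group of the arm the weight $-T/2+j$. Call this signal $w$. Take the base measure $b_1(y)=\phi(y)+\phi(y-1)$. By Sec. 3.4, the data can be generated as

$$\zeta_i\sim\operatorname{Bernoulli}\Big(\frac{e^{w_i}}{1+e^{w_i}}\Big),\qquad t_i\mid\zeta\sim\mathcal N(w_i+\zeta_i,1).$$

Conditionally on $\zeta$, this is exactly the model with base measure $b_0=\phi$ and weights $w+\zeta$.

Let $\Omega$ be the event that $\zeta=0$ on the root and $\zeta=1$ on the tip. It has probability at least $1-Ne^{-T/2}\ge3/4$. By Lemma 8, the pair $(b_1,w)$ and all pairs $(b_0,w+\zeta)$ with $\zeta\in\Omega$ belong to $\mathcal F(s,\gamma)$. They form the finite subset.

On $\Omega$, any shift is at distance at least $1/2$ from $\zeta$ on the root or on the tip. So $\operatorname{err}(w+\zeta,w)\ge\frac14\min\{N/4,n\}\ge n/8$. Every $\hat w$ thus satisfies

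$$\operatorname{err}(\hat w,w)+\operatorname{err}(\hat w,w+\zeta)\ge n/16 .$$

Multiply by $1_\Omega$ and take expectations. Twice the maximal risk is at least $3n/64$, which proves (a).

**Part (b).** Let $C_3$ be a large constant. If $d<C_3\ell$, apply (a) to an initial segment of the chain. So assume $d\ge C_3\ell$, and set

$$T=\lceil10\ell\rceil,\qquad n=\Big\lfloor\min\Big\{\frac N8,\frac d{8A\gamma T^2}\Big\}\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{\frac sT,\frac N{4n}\Big\}\Big\rfloor .$$

Then $k\ge1$ and $n\ge2T$. By (17), $Th\le\min\{n,d/4\}$. Moreover,

$$kn\ge c\min\{N,ds/(\gamma\ell^3)\}.$$

Lay out the root and the groups of $k$ arms as intervals of the chain. There are $kT\le s$ boundary edges, and the root has at least $N/2\ge kn$ nodes.

Since $d\ge C_3\ell$, there are rational unit vectors $e_1,\dots,e_k$ with pairwise inner products at most $1/4$. By a volume argument, the ball of radius $1/8$ contains a set $\mathcal U$ of $2^d$ rational points with mutual distances at least $1/20$. For $u\in\mathcal U^k$, put $v_a=e_a+u_a$ and

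$$b_u(y)=\phi(y)+N^{-3}\sum_{a=1}^k\phi(y-v_a).$$

Give the root the weight $0$. In arm $a$, give the $j$th bridge group the weight $je_a$, and give the tip the weight $Te_a-u_a$. By Sec. 3.4 and Lemma 8, all these pairs lie in $\mathcal F(s,\gamma)$.

*The root and the tips reveal almost nothing about $u$.* A root sample comes from the component $\mathcal N(0,I)$, except with probability $N^{-2}$. The tip weight of arm $a$ has inner product at least $7T/8-1$ with $v_a$, and at most $3T/8+1$ with every other $v_{a'}$. A tip sample therefore comes from component $a$, except with probability

$$N^3e^{1-7T/8}+Ne^{2-T/2}\le N^{-2}.$$

That component is $\mathcal N((T+1)e_a,I)$, which does not depend on $u$. Replace the root and tip distributions by these Gaussians. This changes the joint law by at most $1/N$ in total variation.

*The bridges are too small.* The weight $w_i$ of a bridge node does not depend on $u$. By convexity, its distribution has Kullback–Leibler divergence at most $\max_a\|v_a\|^2/2<1$ from $\mathcal N(w_i,I)$.

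Let $u$ be uniform on $\mathcal U^k$. Its components are independent, so in the modified experiment

$$\sum_aI(u_a;\text{data})\le I(u;\text{data})\le kTh\le kd/4 .$$

By Fano's inequality, any guess of $u_a$ for a uniformly random arm $a$ is wrong with probability at least $1-(d/4+\log2)/(d\log2)\ge1/2$. In the original experiment it is wrong with probability at least $1/2-1/N$.

*From weights to a guess.* Given $\hat w$, pick a random root node $i$ and a random node $j$ in the tip of arm $a$. Guess the point of $\mathcal U$ nearest to $Te_a-(\hat w_j-\hat w_i)$.

If the guess is wrong, one of the two nodes has error at least $1/80$ after the optimal shift. This has probability at most $2\cdot80^2\,\mathrm E\operatorname{err}(\hat w,w)/(kn)$. The average risk is therefore at least $ckn$. ∎

### 8.6 Proof of Theorem 5

We use the theorem of Valiant and Vazirani [17]: if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula, then NP = RP. The pruning argument below follows the theory of membership comparable sets [18].

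Number the families in the finite subset of Theorem 4 as $1,\dots,M$. The parameters $N,d,M,R$ and this subset are constants of the reduction. Suppose an algorithm has risk at most $R/2$ on all pairs in $\mathcal F(s,\gamma)$ whose family is a succinct mixture.

Let a formula have a unique satisfying assignment $x^*\in\{0,1\}^r$. Suppose we are given $M$ distinct bit strings of a common length at most $r$. We show how to find one that is not a prefix of $x^*$.

Put $J(x)=j$ if $x$ begins with the $j$th string, and $J(x)=1$ if it begins with none of them. Build a circuit with inputs $(x,a)$ as follows:

- If $x$ satisfies the formula and $a$ indexes a component of family $J(x)$, it outputs the coefficient and centre of that component.
- Otherwise it outputs $\beta=0$ and $v=0$.

The circuit has size polynomial in the formula. By uniqueness of $x^*$, its succinct mixture has the same $\Phi$, the same laws of $t$ and the same overlaps as family $J(x^*)$.

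With this circuit fixed as part of its input, the algorithm is an estimator based on $t_1,\dots,t_N$. Let $R_j$ be its maximal risk over the pairs of the finite subset that use family $j$. Theorem 4 gives $\max_jR_j\ge R$. Our supposition gives $R_{J(x^*)}\le R/2$.

Every $R_j$ can be estimated without knowing $x^*$. The finitely many distributions are explicit and can be simulated to the precision that the algorithm reads. The loss is at most $N$, and it can be computed by enumerating the set of untruncated terms.

So $O(\log(2r))$ simulations estimate all $R_j$ to within $R/8$, with failure probability at most $1/(4Mr)$. The index $j$ with the largest estimate then has $R_j\ge3R/4$. Hence $j\ne J(x^*)$, and the $j$th string is not a prefix of $x^*$.

Now keep a list of prefixes, starting with the empty string. In each of $r$ rounds, extend every entry by both bits. Then apply the procedure above repeatedly to delete entries until fewer than $M$ remain.

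There are at most $Mr$ deletions in total. With probability at least $3/4$, no prefix of $x^*$ is ever deleted. Testing the final list against the formula then finds $x^*$ in polynomial time. Thus NP = RP, contrary to the assumption. ∎
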